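\documentclass{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DGT}{D_{\mathrm{GT}}}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\kl}{\operatorname{kl}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{The Distortion-Rate Function of Adaptive Group Testing Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When tests are scarce, some individuals must be assigned a wrong infection status, and group testing should keep the cost of these errors low.
Koliander and Pichler bounded this cost from below by an explicit rate-distortion formula.
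They asked for a characterization of the true optimum in a large population, the group testing distortion-rate function.
We prove that no computable characterization exists.
There is a constant $I_0$ such that approximating the function for populations with at most $I_0$ subpopulations is equivalent to the halting problem.
This holds with perfect tests, independent infections, and rational parameters.
It also holds for strategies with four stages, and in a regime where the non-adaptive function is computable.
The proof determines the optimal adaptive cost of certain populations up to third order in a small prevalence.
The third-order term counts triangles of overlapping pools, and these triangles can express the subgroup tests used to refute the Aldous--Lyons conjecture.
\end{abstract}
\begin{keyword}
group testing \sep rate-distortion theory \sep computability \sep subgroup tests
\end{keyword}
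\end{frontmatter}

\section{Introduction}

A pooled test is negative exactly when every member of the pool is healthy, so one test can settle the status of many individuals.
Even so, the budget may be too small to classify everybody.
The task is then to minimize the expected cost of the wrong assignments.

Koliander and Pichler \cite{KP} formulated this task as a rate-distortion problem.
Their population consists of subpopulations, each with its own prevalence and its own costs for false positives and false negatives.
Infections are independent, tests are perfect, and each pool may depend on all earlier results.
They evaluated Shannon's lower bound in closed form and noted that group tests cannot always attain it.
They left open the characterization of the cost that group tests do attain as the population grows.
This paper answers that question in the negative.

\subsection*{Previous work}

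Classical probabilistic group testing, which goes back to Dorfman \cite{Dorfman}, aims at identifying every infection; see the survey \cite{AJS}.
Ungar \cite{Ungar} found the prevalence above which individual testing is optimal for that purpose.

Apart from \cite{KP}, the closest work concerns welfare-maximizing pooled testing, where a fixed budget is used to certify healthy individuals of different utilities.
This is the special case of the model of \cite{KP} in which false negatives are expensive.
Finster et al.\ \cite{Finster} studied non-adaptive allocations.
Lock et al.\ \cite{Lock} proved that adaptivity gains at most a factor of two in welfare, and that deciding whether the adaptive optimum of a finite instance exceeds a threshold is NP-hard.
Hardness of finite instances does not rule out a simple formula for a few large subpopulations.
Indeed, for non-adaptive designs a correlation inequality gives a local bound \cite{MT,Aldridge} that makes the limit computable.

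Uncomputability is known for other information-theoretic limits, including capacities of channels with memory \cite{EP} and, recently, of Gaussian networks and quantum channels \cite{Gauss,Quantum}.
There the reduction can design a channel.
In group testing the measurement is always the OR of independent bits, and only prevalences, costs, population shares, and the budget can be chosen.
We know of no earlier uncomputability result for group testing.

Our source of undecidability is the theorem on subgroup tests of Bowen, Chapman, Lubotzky, and Vidick \cite{BCLV,BCV}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}.
We use it as a black box.
Our choice of costs follows the idea of matching a source to a channel \cite{GRV}.
Here it matches the covering of a sparse point pattern \cite{LMW} to the capacity per unit cost \cite{Verdu} of a Z-channel.

\subsection*{Contributions}

We show that no algorithm approximates the group testing distortion-rate function, even for a fixed number of subpopulations.
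Consequently, no computable sequence of improved lower bounds closes the gap left in \cite{KP} for all populations.
The main technical contribution is a converse that applies to all adaptive strategies and is accurate to third order in a small prevalence.

Section~\ref{sec:problem} defines the model and Section~\ref{sec:results} states the results.
Section~\ref{sec:example} shows the underlying effect in a small example.
Section~\ref{sec:details} states three intermediate theorems and derives the main result from them.
Section~\ref{sec:discussion} describes what remains open.
The detailed proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

A \emph{population} is a list $(\varrho^{(i)},p^{(i)},b^{(i)},c^{(i)})$, $i=1,\dots,I$, of positive rationals with $\sum_i\varrho^{(i)}=1$ and $p^{(i)}<1$.
Among $N$ individuals, $\varrho^{(i)}N$ belong to subpopulation $i$.
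We write $p_n,b_n,c_n$ for the parameters of individual $n$.
The statuses $X_n\in\{0,1\}$ are independent with $\Pr[X_n=1]=p_n$.
Declaring a healthy individual infected costs $b_n$, and the opposite error costs $c_n$.

A \emph{strategy} chooses pools one after another.
The outcome $Y_t$ of test $t$ is the maximum of $X_n$ over its pool.
The pool may depend on the \emph{history} $Y_1,\dots,Y_{t-1}$.
At the end, every individual is assigned a status.

Let $R$ be a rational rate.
For $N$ such that $RN$ and all $\varrho^{(i)}N$ are integers, let $D_N(R)$ be the least expected cost per individual with $RN$ tests.
The total cost $ND_N(R)$ is subadditive, so the \emph{group testing distortion-rate function}
\begin{equation}\label{eq:def}
\DGT(R)=\lim_{N}D_N(R)=\inf_N D_N(R)
\end{equation}
exists.

All populations that we construct satisfy
\begin{equation}\label{eq:lock}
p_nc_n\ge(1-p_n)b_n\qquad\text{for all }n,
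\end{equation}
the condition that \cite{KP} associates with a lockdown.
An individual is \emph{cleared} once it has been in a negative test.
We always omit cleared individuals from later pools, which changes no outcome.
The following fact is standard; compare \cite[Lemma~3.1]{Lock}.

\begin{lemma}\label{lem:harris}
Condition on a history and on the statuses of any set of individuals.
Every increasing event concerning the remaining uncleared individuals then has at least its prior probability.
Under \eqref{eq:lock}, it is optimal to declare exactly the cleared individuals healthy, and the total expected cost is
\[
\mathcal C=\sum_n b_n\Pr[n\text{ is healthy and never cleared}].
\]
\end{lemma}
\begin{proof}
The remaining statuses follow their product prior conditioned on an increasing event, so Harris' inequality \cite{Harris} applies.
In particular, an uncleared individual has posterior $\pi\ge p_n$, and \eqref{eq:lock} gives $\pi c_n\ge(1-\pi)b_n$.
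\end{proof}

\section{Results}\label{sec:results}

To \emph{approximate} $\DGT$ means the following: given a population, a rational rate $R$, and a rational accuracy $\varepsilon>0$, output a number within $\varepsilon$ of $\DGT(R)$.

\begin{theorem}\label{thm:main}
There is a constant $I_0$ such that no algorithm approximates $\DGT$ for all populations that have at most $I_0$ subpopulations and satisfy \eqref{eq:lock}.
The problem is Turing equivalent to the halting problem.
The same holds if strategies are limited to any fixed number $k\ge4$ of stages, or to a maximal pool size given as part of the input.
\end{theorem}

Each $D_N(R)$ can be computed by exhaustive search.
By \eqref{eq:def}, we can therefore always approach $\DGT(R)$ from above, which gives the next statement.

\begin{corollary}\label{cor:main}
On the populations of Theorem~\ref{thm:main}, no algorithm does either of the following:
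\begin{enumerate}
\item list lower bounds on $\DGT(R)$ that converge to it;
\item find, for given $\varepsilon>0$, a size $N$ with $D_N(R)\le\DGT(R)+\varepsilon$.
\end{enumerate}
\end{corollary}

In particular, $\DGT$ has no single-letter or finite-letter formula that can be evaluated numerically to a prescribed accuracy.
By Lemma~\ref{lem:harris}, the same conclusions hold for the optimal adaptive welfare per individual in the model of \cite{Lock}.

Koliander and Pichler suggested that the non-adaptive problem might be easier.
Under \eqref{eq:lock} this is true.
The next statement follows from the method of \cite{MT,Aldridge}, and we prove it in Appendix~\ref{app:na} for comparison.

\begin{proposition}\label{prop:na}
For populations satisfying \eqref{eq:lock}, the analogue of $\DGT$ for non-adaptive strategies can be approximated by an algorithm.
\end{proposition}

\section{Example case}\label{sec:example}

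Our populations contain two kinds of individuals.
\emph{Anchors} have prevalence close to $1/2$ and a high cost, and there is one test per anchor.
\emph{Riders} have prevalence and cost of a small order $\epsilon$, and they join the tests of the anchors.
The costs are chosen so that a rider should join one test, and a second one if the first is positive.

Let the anchors have prevalence exactly $1/2$ and let the riders have odds of infection $\epsilon$.
Suppose that the pools $\{a_1,n,y\}$ and $\{a_2,n',y\}$ were both positive, where $a_1,a_2$ are anchors and $n,n',y$ are riders.
Then $y$ is infected with probability $4\epsilon+O(\epsilon^2)$.
Given the status of $y$, the riders $n$ and $n'$ are independent.
Their odds are $\epsilon$ if $y$ is infected and $2\epsilon$ otherwise.
Hence their posterior covariance is
\[
4\epsilon\,(2\epsilon-\epsilon)^2+O(\epsilon^4)=4\epsilon^3+O(\epsilon^4).
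\]
A third pool containing both $n$ and $n'$ is therefore negative slightly more often than a pool containing two independent riders of the same risk.

The three pools overlap pairwise, so they form a triangle.
An adaptive strategy gains by closing as many triangles as it can.
Each pool can lie in many triangles, and closing all of them at once may require a very large and rigid arrangement of pools.

\section{Information theoretic details}\label{sec:details}

We first describe how pool compositions are prescribed.
All logarithms are natural.

\begin{definition}
A \emph{menu} of weight $2m$ consists of finitely many rider types $s$, finitely many pool types $\tau$, and integers $f_{\tau s},f'_{\tau s}\ge0$ with
\[
\sum_s(f_{\tau s}+2f'_{\tau s})=2m\qquad\text{for every }\tau.
\]
For integers $K_\tau\ge0$, the associated instance has $K_\tau$ anchors of type $\tau$, has $N_s=\sum_\tau f_{\tau s}K_\tau$ riders of type $s$, and has a budget of $K=\sum_\tau K_\tau$ tests.
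\end{definition}

Fix $\eta\in(0,1/10]$.
A test is \emph{regular of type $\tau$} if it has the following properties.
\begin{itemize}
\item Its pool consists of one untested anchor of type $\tau$ and, for each $s$, of $f_{\tau s}$ untested riders of type $s$ and $f'_{\tau s}$ riders of type $s$ that have been tested exactly once.
\item No two of its riders have been tested together before.
\item It is positive with probability at most $1/2+\eta$ given the history.
\end{itemize}
The \emph{predecessors} of a test $t$ are the earlier tests that share a rider with it.
Let $\tri(t)$ be the sum, over all unordered pairs of predecessors, of the number of riders that the two have in common.
A test is \emph{sound} if it and all its predecessors are regular.
Put
\[
\Delta=\sum_{t\text{ sound}}\tri(t),
\]
and let $\Delta^*$ be the supremum of $\E\Delta$ over strategies with any finite number of tests.

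A strategy is \emph{simple} if it has $K$ tests, each containing one untested anchor and otherwise at most $2m$ riders, and if it tests no rider more than twice.
A rider is \emph{unfinished} if it ends uncleared after fewer than two tests.

\begin{theorem}\label{thm:expansion}
From $m$ one can compute a constant $C$ with the following property.
Given a menu of weight $2m$ and a rational $\eta\in(0,1/10]$, one can compute rational prevalences and costs satisfying \eqref{eq:lock} for all types, and rationals $\epsilon>0$, $\gamma_\tau$, and $\bar p\in(1/2+C\eta\epsilon,\,1/2+\eta]$.
For all $(K_\tau)$, with $\Gamma=\sum_\tau\gamma_\tau K_\tau$, these satisfy the following.
\begin{enumerate}
\item Every strategy with $K$ tests has
\[
\mathcal C\ge\Gamma-(4\ln2)\,\epsilon^3\Delta^*-C\eta\epsilon^3K.
\]
\item A simple strategy with $J$ non-regular tests and $U$ unfinished riders has
\[
\mathcal C\le\Gamma-(4\ln2)\,\epsilon^3\,\E\Delta+C\eta\epsilon^3K+C\epsilon^2\,\E J+C\,\E U.
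\]
Each of its tests that has the first two properties of regularity is positive with conditional probability in $[\bar p-C\eta\epsilon,\bar p]$, and so is regular.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:expansion}.
The second ingredient is an undecidable problem about finite labelled graphs.

Fix finite sets $S,\Sigma$ and an integer $L$.
A \emph{structure} is a nonempty finite set with a permutation for each $g\in S$ and a label in $\Sigma$ on each point.
Words $w$ in the symbols of $S$ and their inverses act on the right.
The \emph{pattern} of a point $x$ records the labels of the points $xw$ for all words of length at most $L$, and which of these points coincide.
A \emph{score} assigns a rational in $[-1,1]$ to each of the finitely many conceivable patterns.

\begin{theorem}\label{thm:fixed}
There are fixed $S,\Sigma,L$ and an algorithm that maps each Turing machine to a score and a rational $\lambda\in(0,1]$ with the following properties.
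If the machine halts, some structure has mean score at least $\lambda$.
Otherwise, every structure has mean score at most $0$.
\end{theorem}

Appendix~\ref{app:fixed} deduces this from \cite{BCLV,BCV}.
Keeping $S,\Sigma,L$ fixed is what bounds the number of subpopulations.
The third ingredient, proved in Appendix~\ref{app:reduction} from Theorem~\ref{thm:expansion}, connects scores to testing.

\begin{theorem}\label{thm:reduction}
For fixed $S,\Sigma,L$ there are a constant $I_0$ and an algorithm with the following behaviour.
Given a score and a rational $\lambda\in(0,1]$, it outputs an integer $m$, a rational $\varepsilon>0$, and a finite list.
Each entry of the list is a population with at most $I_0$ subpopulations satisfying \eqref{eq:lock}, together with rationals $R$ and $\Theta$.
\begin{enumerate}
\item If every structure has mean score at most $0$, then $\DGT(R)\ge\Theta+\varepsilon$ for every entry.
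\item If some structure has mean score at least $\lambda$, then $\DGT(R)\le\Theta-\varepsilon$ for some entry. Four stages and pools of size at most $2m+1$ suffice for this bound.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a machine, apply Theorems~\ref{thm:fixed} and~\ref{thm:reduction}, and approximate $\DGT(R)$ within $\varepsilon/2$ for every entry.
The machine halts exactly when one of the results is below its $\Theta$.
This remains valid under the restrictions on stages and pool sizes.
Conversely, by \eqref{eq:def}, the statement $\DGT(R)<\Theta$ says that a search over $N$ terminates.
A halting oracle thus approximates $\DGT(R)$ by bisection, and the restricted versions likewise.
\end{proof}

\section{Discussion}\label{sec:discussion}

For unrestricted encoders, the distortion-rate function of a population is the explicit formula of \cite{KP}.
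For non-adaptive group tests under \eqref{eq:lock}, it can be approximated by linear programs.
With four adaptive stages it cannot be approximated by any algorithm.
Exact results for adaptive testing must therefore restrict the population, and general results must tolerate a gap.

The theorem has the following limits.
\begin{itemize}
\item The constant $I_0$ is very large. Computability for a homogeneous population remains open.
\item The accuracy is part of the input, and the cost differences in the reduction are tiny. The result does not preclude strategies that are nearly optimal for practical purposes.
\item We rule out one algorithm for all parameter values. We do not exhibit a single population and rate for which $\DGT(R)$ is an uncomputable number.
\item We do not settle the case of two or three stages, or of non-adaptive testing without \eqref{eq:lock}.
\end{itemize}

\appendix
\renewcommand{\thesection}{\Alph{section}}

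\section{Proof of Theorem~\ref{thm:expansion}}\label{app:expansion}

We first show that tests without a fresh anchor, and third tests of a rider, carry a penalty.
We then distribute the remaining cost over the tests and expand it locally.

\subsection{Parameters}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$.
An integer $M\ge2m$, also depending only on $m$, is fixed in Section~\ref{app:conclusion}.
Choose rationals $\omega_s\in[1,1+\eta]$ such that
\begin{equation}\label{eq:generic}
\sum_su_s\omega_s\ne0\quad\text{for every nonzero integer vector with }|u_s|\le2M.
\end{equation}
Then choose a rational $\zeta>0$ that is small in terms of $m$, $\eta$, and $(\omega_s)$.
Every smallness requirement below is an explicit inequality, so a suitable $\zeta$ can be computed.
Put
\begin{gather*}
\delta=\zeta^3,\qquad\epsilon=\zeta^7,\qquad\Lambda=\ln(1/\epsilon),\qquad p_0=\tfrac12+\delta,\qquad q_0=\tfrac12-\delta,\\
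z=1/p_0,\qquad\ell=\ln z,\qquad A=2(z-1)-\ell.
\end{gather*}
A rider of type $s$ has odds $p_s/(1-p_s)=o_s=\epsilon\omega_s$ and cost $b_s=z^2o_s$.
Define
\[
w_\tau=\sum_s(f_{\tau s}+zf'_{\tau s})o_s,\qquad w_0=\max_\tau w_\tau,\qquad v_\tau=A(w_0-w_\tau).
\]
All pool types have weight $2m$, so $w_\tau=2m\epsilon+O(\eta\epsilon)$ and $0\le v_\tau=O(\eta\epsilon)$.
An anchor of type $\tau$ has prevalence $p_0$ and cost $b_\tau=(\ell+v_\tau)/q_0$.
The false negative costs are large enough for \eqref{eq:lock}.
At the end, we round $b_\tau$ and $\gamma_\tau$ to rationals within $\epsilon^4$.
This changes $\mathcal C$ and $\Gamma$ by at most $\epsilon^4K$.

From now on, $n$ denotes a rider.
We use the function
\[
\phi(k)=z^{2-k}-1+(k-2)\ell\ge0.
\]
It satisfies $\phi(2)=0$ and $\phi(k)>1/10$ for the other integers $k\ge0$.
Moreover,
\begin{equation}\label{eq:phi}
A=\ell+2\phi(1),\qquad\phi(0)=2\phi(1)+(z-1)^2.
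\end{equation}

\subsection{Tests without a fresh anchor}

Let $\theta_t$ be the probability that test $t$ is negative given the history.
Call the test \emph{balanced} if $|\theta_t-1/2|\le\zeta$.
By Lemma~\ref{lem:harris}, a balanced test has at most one anchor, and its riders satisfy $\sum b_n\le3$.
If it has an anchor, then it has $O(\zeta/\epsilon)$ riders.

For the lower bound, we modify the given strategy in two ways.
First, cut each pool into consecutive blocks, closing a block as soon as its prior probability of being negative is at most $\epsilon^4$.
Test the blocks in turn until one is positive; an empty pool still counts as one test.
Second, test a rider alone if it is still uncleared after $\lceil10\Lambda\rceil$ balanced tests.
This happens with probability at most $(2/3)^{10\Lambda}\le\epsilon^4$ per rider.

The new strategy clears everybody whom the old one clears, so its cost is no larger.
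By Lemma~\ref{lem:harris}, its number $T$ of tests satisfies $T\ge K$ and $\E T\le K+O(\epsilon^4K)$.
Every pool has $O(\Lambda)$ anchors and $O(\Lambda/\epsilon)$ riders.
Every rider lies in at most $d=\lceil10\Lambda\rceil+1$ balanced tests, since a test containing a known infected rider is not balanced.

A test is \emph{tame} if it is balanced and contains a previously untested anchor.
Otherwise it is \emph{wild}.
Let $W$ be the number of wild tests.

Just before a wild test, we declare \emph{damaged} all its riders, and all uncleared riders that shared a tame test with one of its anchors.
Riders not yet damaged are \emph{intact}.
The final set $\mathcal D$ of damaged riders satisfies $|\mathcal D|=O(\Lambda/\epsilon)W$.

\begin{lemma}\label{lem:posterior}
Fix a history and a set $V$ of uncleared riders that no test of this history has damaged.
Condition on the history and on all riders outside $V$.
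Then the set of infected members of $V$ equals $V'$ with probability proportional to $z^{k(V')}\prod_{n\in V'}o_n$.
Here $k(V')$ counts the past tests that meet $V'$ and have no infected rider outside $V$.
\end{lemma}
\begin{proof}
Every past test meeting $V$ is tame and positive, and its anchor occurs in no other test.
Given the riders, it contributes to the likelihood a factor $1$ if it has an infected rider, and a factor $p_0=1/z$ otherwise.
The rest of the likelihood does not depend on the statuses in $V$.
\end{proof}

Let $k_n$ count the tests that contain $n$ while it is intact and contain no other infected rider.
Given the history and all other riders, an uncleared intact rider thus has odds $o_nz^{k_n}$, with the current value of $k_n$.
With the final values, put
\[
\Phi=\E\sum_{n\notin\mathcal D}X_n\phi(k_n).
\]
Given the final history, let $Q$ be the product law on $\mathcal D$ under which cleared riders are healthy and an uncleared rider is infected with probability $\hat\pi_n=1-e^{-b_n}$.
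Let $P$ be the true law of the statuses in $\mathcal D$ given the final history and the intact riders.
Let $\Psi\ge0$ be the expected relative entropy of $P$ with respect to $Q$.

\begin{lemma}\label{lem:wild}
Let $Z_t$ be the number of infected riders in test $t$ that are intact at that test, and let $\tau(t)$ be the anchor type of a tame test.
Then
\begin{align*}
\mathcal C\ge{}&(1+2\ell)\sum_np_n+\Phi+\E\sum_{t\text{ tame}}\big(\ell\,\one\{Z_t\ge2\}+v_{\tau(t)}\one\{Z_t\ge1\}\big)\\
&+\tfrac12\Psi+\epsilon^{1/2}\,\E W-O(\epsilon^4K).
\end{align*}
For a simple strategy, $\mathcal C$ equals the first line.
\end{lemma}

\begin{proof}
\emph{Cost of the riders.}
By Lemma~\ref{lem:posterior}, the riders that stay intact have expected cost
\[
\E\sum_{n\notin\mathcal D}X_nz^{2-k_n}=\Phi+\E\sum_{n\notin\mathcal D}X_n(1+2\ell-\ell k_n).
\]
By the definition of $Q$, the damaged riders have expected cost
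\[
\Psi+\E H(P)+\E\sum_{n\in\mathcal D}X_n\ln\hat\pi_n,
\]
where $H$ denotes entropy.

To bound $\E H(P)$, follow the entropy of the currently damaged riders given the history and the currently intact riders.
Let $\mathcal G_t$ consist of the history before test $t$ and the statuses of the riders intact at that test.
Let $i_t$ be the mutual information between $Y_t$ and the damaged riders, given the realization of $\mathcal G_t$.
Test $t$ lowers the entropy by $i_t$ on average.

When riders become damaged, we apply the chain rule and condition on all other riders.
This shows that each of them raises the entropy on average by at least $h(\pi)$.
Here $h$ is the binary entropy and $\pi/(1-\pi)=o_nz^{k_n}$.
Using $-\ln(1-\pi)\ge\pi+\pi^2/2$ and $\hat\pi_n\ge b_ne^{-b_n}$, we get
\[
h(\pi)+\pi\ln\hat\pi_n\ge\pi(1+2\ell-\ell k_n)+\tfrac12\pi^2-\pi b_n\ge\pi(1+2\ell-\ell k_n)-\tfrac12b_n^2.
\]
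The expected cost of all riders is therefore at least
\begin{equation}\label{eq:riders}
(1+2\ell)\sum_np_n+\Phi+\Psi-\ell\,\E\sum_nX_nk_n-\E\sum_ti_t-O(\epsilon\Lambda)\E W.
\end{equation}
The sum $\sum_nX_nk_n$ counts the tests for which the following event $E_t$ occurs: the pool has exactly one infected rider, and this rider is intact.

\emph{Cost of the anchors.}
Without tests, the anchors cost $\sum_\tau K_\tau(\ell+v_\tau)$.
Each test saves $\theta_t$ times the sum of the costs of its anchors.
Suppose test $t$ has $j$ anchors, put $\theta'_t=\Pr[Y_t=0\mid\mathcal G_t]$, and define
\[
\sigma_t=\ell-j\ell\theta'_t/q_0-i_t-\ell\Pr[E_t\mid\mathcal G_t].
\]
Tame tests have distinct anchors, and for them $\theta_t/q_0$ is the probability that no rider is infected.
In a wild test, the terms $v_\tau$ account for a saving of $O(\epsilon)$, because $j\theta_t\le jq_0^j\le1$.
Adding the anchors to \eqref{eq:riders} gives
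\begin{equation}\label{eq:sigma}
\begin{split}
\mathcal C\ge{}&(1+2\ell)\sum_np_n+\Phi+\Psi+\E\sum_t\sigma_t+\E\sum_{t\text{ tame}}v_{\tau(t)}\one\{Z_t\ge1\}\\
&-O(\epsilon\Lambda)\E W-O(\epsilon^4K).
\end{split}
\end{equation}

\emph{Bounds on $\sigma_t$.}
Given the history and all riders, the test is negative with probability at most $q_0^j$, by Lemma~\ref{lem:harris}.
Concavity of $h$ then yields $i_t\le h(\theta'_t)-\theta'_th(q_0^j)/q_0^j$.
If $Z_t=0$, which holds in every wild test, it follows that $\sigma_t\ge\psi_j(\theta'_t)$, where
\[
\psi_j(\theta)=\ell-h(\theta)+\theta\big(h(q_0^j)/q_0^j-j\ell/q_0\big),\qquad0\le\theta\le q_0^j.
\]
These functions are convex.
With $\kl$ the binary relative entropy,
\[
\psi_0(\theta)\ge\kl(\theta\,\|\,\tfrac12)-2\delta,\qquad\psi_1(\theta)=\kl(\theta\,\|\,q_0).
\]
For $j\ge2$, the function $\psi_j(\theta)-\kl(\theta\,\|\,q_0^j)$ is affine.
Its endpoint values are $\ell+\ln(1-q_0^j)$ and $\ell(1-jq_0^{j-1})$, and both are at least $\delta$.
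Thus $\psi_j\ge\delta$.

If $Z_t\ge1$, then $\theta'_t=i_t=0$.
Together with $\psi_1\ge0$, this shows that $\sigma_t\ge\ell\,\one\{Z_t\ge2\}$ for every tame test.

Now consider wild tests.
Let $W_1$ count the unbalanced tests.
Let $W_2$ count the balanced tests without an anchor.
Let $W_3$ count the balanced tests whose anchor was tested before, most recently in a balanced test.
Then $W\le O(\Lambda)W_1+W_2+W_3$.
By the inequalities of Jensen and Pinsker, and since $\zeta^2\gg\delta$,
\begin{equation}\label{eq:wildsum}
\E\sum_{t\text{ wild}}\sigma_t\ge\delta\,\E W_1-2\delta\,\E W_2.
\end{equation}

\emph{A lower bound on $\Psi$.}
Call a test \emph{hard} if it is balanced and positive and has no uncleared anchor at the end.
Its uncleared riders are all damaged.
Under $P$, one of them is surely infected.
Under $Q$, this has probability at most $1-e^{-3}$.

Finner's inequality \cite{Finner} states that $Q(\bigcap_iF_i)\le\prod_iQ(F_i)^{1/d}$ if $Q$ is a product law and each coordinate enters at most $d$ of the events $F_i$.
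If $P(F)=1$, the relative entropy is at least $-\ln Q(F)$.
Hence $\Psi$ is at least $e^{-3}/d$ times the expected number of hard tests.

A test counted by $W_2$ is hard if it is positive.
If a test counted by $W_3$ is negative, then the preceding test of its anchor is hard.
These hard tests are all distinct, and each outcome has conditional probability at least $1/3$.
So $\Psi=\Omega(\E[W_2+W_3]/\Lambda)$.
With \eqref{eq:wildsum}, we obtain
\[
\tfrac12\Psi+\E\sum_{t\text{ wild}}\sigma_t=\Omega(\delta/\Lambda)\,\E W\ge2\epsilon^{1/2}\,\E W.
\]
Inserting this into \eqref{eq:sigma} proves the inequality.

In a simple strategy all tests are tame, every anchor is used, and no rider is damaged.
Then $\sigma_t=\ell\,\one\{Z_t\ge2\}$, and \eqref{eq:sigma} holds with equality and without error terms.
\end{proof}

\subsection{Third tests}

A rider becomes \emph{exceptional} just before the test at which it is damaged or tested for the third time, whichever comes first.
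Until then it is \emph{ordinary}.
Up to and including that moment, Lemma~\ref{lem:posterior} bounds its odds, given the history and all other riders, by $5\epsilon$.
Let $\mathcal X$ be the final set of exceptional riders, and let $\Phi_{\mathcal X}$ be their contribution to $\Phi$.

\begin{lemma}\label{lem:exceptional}
We have $\epsilon\,\E|\mathcal X|=O(\Phi_{\mathcal X}+\Psi+\Lambda\,\E W)$.
\end{lemma}
\begin{proof}
The expected number of infected exceptional riders is $O(\epsilon)\E|\mathcal X|$.
Let $\mathcal X_3$ be the set of riders that are intact at their third test, so that $|\mathcal X|\le|\mathcal X_3|+|\mathcal D|$.
For $n\in\mathcal X_3$, let $F_n$ be the event that no other rider in its first three tests is infected.

These three tests are tame, so they have $O(\zeta/\epsilon)$ riders.
Given the history before the third test, those that are still ordinary include an infected one with probability $O(\zeta)$.
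An infected exceptional rider prevents $F_n$ for at most $O(d\zeta/\epsilon)$ riders $n$.
Therefore
\[
\E\,\#\{n\in\mathcal X_3:F_n\}\ge\tfrac12\E|\mathcal X_3|-O(\Lambda\zeta)\E|\mathcal X|.
\]
Given that history and $F_n$, rider $n$ is infected with probability at least $\epsilon/2$, and its final $k_n$ is at least $3$.

An infected rider of this kind that stays intact contributes more than $1/10$ to $\Phi_{\mathcal X}$.
For the others, the variational formula for relative entropy gives
\[
\E\sum_{n\in\mathcal D}X_n\le\Psi+\E\ln\E_Q\exp\Big(\sum_{n\in\mathcal D}X_n\Big)\le\Psi+O(\epsilon)\E|\mathcal D|.
\]
The claim follows, since $\Lambda\zeta$ is small and $\epsilon|\mathcal D|=O(\Lambda W)$.
\end{proof}

\subsection{Distributing the cost over the tests}

For a tame test $t$, let $B_t$ be the set of its riders that are ordinary at that test.
Split it into the set $B_t^1$ of riders tested for the first time and the set $B_t^2$ of those tested for the second time.
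Put $x_n=o_n$ on $B_t^1$ and $x_n=zo_n$ on $B_t^2$.
The test is \emph{large} if $|B_t|>M$.
It is \emph{plain} if it is not large and all its riders lie in $B_t$.

For $n\in B_t$, let $\chi_n$ indicate that $t$ is plain and contains another infected rider.
Let $\chi'_n$ be the value of this indicator at the earlier test of $n$, and $0$ if there is none.
Put
\[
a(x)=Aw_0x-\tfrac A2x^2,\qquad\kappa=(A-1)(2m-2).
\]
We charge test $t$ with
\begin{align*}
G_t={}&\ell\,\one\Big\{\sum_{B_t}X_n\ge2\Big\}+v_{\tau(t)}\one\Big\{\sum_{B_t}X_n\ge1\Big\}\\
&+\sum_{B_t}X_n\chi_n\big(\phi(1)+(z-1)^2\chi'_n\big)\\
&+\kappa\epsilon\Big(\sum_{B_t^2}X_n\chi'_n-\sum_{B_t^1}X_n\chi_n\Big)\\
&-\sum_{B_t}a(x_n)+(Y_t-p_0)\sum_{B_t^1}a(zo_n).
\end{align*}
Let $\Gamma_0=\sum_n\big((1+2\ell)p_n+a(o_n)+p_0a(zo_n)\big)$.

\begin{lemma}\label{lem:charges}
We have
\[
\mathcal C\ge\Gamma_0+\E\sum_{t\text{ tame}}G_t+\Phi_{\mathcal X}+\tfrac12\Psi+\epsilon^{1/2}\,\E W-O(\epsilon^2)\E|\mathcal X|-O(\epsilon^4K).
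\]
For a simple strategy, $\mathcal C=\Gamma_0+\E\sum_tG_t+O(\E U)$.
\end{lemma}
\begin{proof}
We sum each line of $G_t$ over the tame tests and compare with Lemma~\ref{lem:wild}.
The first line is at most the corresponding term there.

For the second line, consider a rider that stays ordinary.
By \eqref{eq:phi}, its terms add up to at most $X_n\phi(k_n)$.
If it is unfinished, they add up to at most $X_n(\phi(k_n)-\phi(1))$.
By Lemma~\ref{lem:harris}, this leaves a surplus of $\Omega(\epsilon)$ in expectation per unfinished ordinary rider.

The second-line terms of exceptional riders arise only from infected pairs that share a plain test and include a member of $\mathcal X$.
At most $2M|\mathcal X|$ pairs share a plain test and include such a member.
When the first member of a pair becomes exceptional, both are infected with conditional probability $O(\epsilon^2)$.
So these terms total $O(\epsilon^2)\E|\mathcal X|$ in expectation.

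The third line has a nonpositive sum, because each positive term cancels an earlier negative one.

In the fourth line, a finished rider that stays ordinary contributes exactly $-a(o_n)-p_0a(zo_n)$, whatever the outcome of its first test.
Any other rider deviates from this by $O(\epsilon^2)$.
For unfinished ordinary riders, the surplus covers the deviation.

In a simple strategy all tests are plain, and each comparison is exact for finished riders.
\end{proof}

Let $\bar G_t$ be the expectation of $G_t$ given the history.
Let $G^*_\tau$ be the expectation of $G_t$ for a plain pool with the composition prescribed for $\tau$, computed as if its riders were independent with odds $x_n$ and all $\chi'_n$ were zero.
We define $\gamma_\tau$ by
\[
\gamma_\tau=G^*_\tau+\sum_sf_{\tau s}\big((1+2\ell)p_s+a(o_s)+p_0a(zo_s)\big),
\]
so that $\Gamma=\Gamma_0+\sum_\tau K_\tau G^*_\tau$.

A test is \emph{quiet} if it and its predecessors are plain, and none of their riders is exceptional at that test.
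It is \emph{good} if it is quiet and regular.

\begin{lemma}\label{lem:local}
Let $t$ be a tame test whose anchor has type $\tau$.
\begin{enumerate}
\item We have $\bar G_t-G^*_\tau\ge\epsilon^2(c_1|B_t|^2-c_2)$, where $c_1,c_2>0$ depend on $m$ but not on $M$.
\item If $t$ is quiet but not good, then $\epsilon^3\zeta^{-1/2}\le\bar G_t-G^*_\tau=O(\epsilon^2)$.
\item If $t$ is good, then $\bar G_t-G^*_\tau=-(4\ln2)\,\epsilon^3\tri(t)+O(\eta\epsilon^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.}
The second and third lines of $G_t$ together are nonnegative, since $\kappa\epsilon\le\phi(1)$.
The fourth line is $O(\epsilon^2|B_t|)$, and $G^*_\tau=O(\epsilon^2)$.
Since $\epsilon|B_t|=O(\zeta)$, Lemma~\ref{lem:harris} shows that two riders of $B_t$ are infected with probability at least $\frac12\binom{|B_t|}2\epsilon^2$.
None of these bounds involves $M$.

\emph{Part 2.}
A quiet test and its predecessors contain $O(1)$ riders, all ordinary.
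We apply Lemma~\ref{lem:posterior}.
A rider $n\in B_t$ is infected with probability $x_n+O(\epsilon^2)$.
Up to $O(\epsilon^3)$, the term with coefficient $\ell$ and the second line of $G_t$ together have the same mean as
\begin{equation}\label{eq:pairs}
\sum_{\{n,n'\}\subseteq B_t}X_nX_{n'}\big(A+(z-1)^2(\chi'_n+\chi'_{n'})\big).
\end{equation}
A pair without a common earlier test contributes $Ax_nx_{n'}+O(\epsilon^3)$.
A pair with a common earlier test is infected with probability $x_nx_{n'}/z+O(\epsilon^3)$, and then $\chi'_n=\chi'_{n'}=1$.
Up to $O(\epsilon^3)$, it contributes
\[
\frac{A+2(z-1)^2}{z}\,x_nx_{n'}=\Big(A+\frac{(z-1)\ell}{z}\Big)x_nx_{n'}.
\]
The third line of $G_t$ and the term containing $Y_t-p_0$ have mean $O(\epsilon^3)$.

Put $w=\sum_{B_t}x_n$.
The definitions of $v_\tau$ and $a$ give
\[
\tfrac A2\Big(w^2-\sum x_n^2\Big)+v_\tau w-\sum a(x_n)=\tfrac A2(w-w_\tau)^2-\tfrac A2w_\tau^2.
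\]
The same calculation gives $G^*_\tau=-\frac A2w_\tau^2+O(\epsilon^3)$.
Thus
\begin{equation}\label{eq:second}
\bar G_t-G^*_\tau=\tfrac A2(w-w_\tau)^2+\frac{(z-1)\ell}{z}\sum x_nx_{n'}+O(\epsilon^3),
\end{equation}
where the sum runs over the pairs that have a common earlier test.
If there is such a pair, the right-hand side is $\Omega(\epsilon^2)$.

Otherwise, the test fails to be good because of its composition.
Let $u_s$ and $u'_s$ be the deviations of its rider counts from $f_{\tau s}$ and $f'_{\tau s}$.
They are not all zero, and
\[
\frac{w-w_\tau}{\epsilon}=\sum_s(u_s+2u'_s)\omega_s-(2-z)\sum_su'_s\omega_s.
\]
By \eqref{eq:generic}, the two sums do not both vanish.
They range over a finite set that does not depend on $\zeta$, and $2-z$ is of order $\delta$.
So $(w-w_\tau)^2$ is at least $\delta^2\epsilon^2=\epsilon^3/\zeta$ times a positive constant independent of $\zeta$.
Part 2 now follows from \eqref{eq:second}.

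\emph{Part 3.}
Condition also on all riders outside $B_t$.
No two riders of $B_t$ share a predecessor, so this determines the vector $\chi'$.
By Lemma~\ref{lem:posterior}, the riders of $B_t$ are then independent with odds $x_nz^{-\chi'_n}$.
Let $G(\chi')$ be the resulting mean of $G_t$, so that $G(0)=G^*_\tau$.

For $\chi'\ne0$, we compute $G(\chi')-G(0)$ up to $O(\eta\epsilon^2)$.
At this accuracy, only \eqref{eq:pairs} and the first sum in the third line matter.
We may also put $z=2$ and $A=2-\ln2$, with $x_n=\epsilon$ on $B^1_t$ and $x_n=2\epsilon$ on $B^2_t$.
A pair then contributes $x_nx_{n'}$ times
\[
(A+\chi'_n+\chi'_{n'})\Big(1-\frac{\chi'_n}2\Big)\Big(1-\frac{\chi'_{n'}}2\Big)=A+\frac{1-A}2(\chi'_n+\chi'_{n'})-\frac{\ln2}4\chi'_n\chi'_{n'}.
\]
The pool has weight $2m$, so the linear terms add up to $-\kappa\epsilon^2\sum_n\chi'_n$.
The third line of $G_t$ cancels them.
Hence
\[
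G(\chi')=G^*_\tau-(\ln2)\,\epsilon^2\sum_{\{n,n'\}\subseteq B_t^2}\chi'_n\chi'_{n'}+O(\eta\epsilon^2)\one\{\chi'\ne0\}.
\]

It remains to average over $\chi'$.
We have $\Pr[\chi'\ne0]=O(\epsilon)$.
A rider common to two predecessors is ordinary, so it has been in exactly these two positive tests.
It is therefore infected with probability $4\epsilon+O(\eta\epsilon)$.
Two given riders are both infected with probability $O(\epsilon^2)$.
Consequently, $\sum\chi'_n\chi'_{n'}$ has mean $4\epsilon\tri(t)+O(\eta\epsilon)$.
\end{proof}

\subsection{Conclusion}\label{app:conclusion}

Fix $M\ge\max\{2m,\,2(c_2+1)/c_1\}$.
Let $J'$ count the tame tests that are not quiet.
Each of them is large, or contains a member of $\mathcal X$, or has a rider in $B_t$ whose earlier test has one of these two properties.
Thus
\[
J'\le2\sum_{t\text{ large}}|B_t|+(M+1)d\,|\mathcal X|.
\]
By part 1 of Lemma~\ref{lem:local}, the sum of $\bar G_t-G^*_{\tau(t)}$ over these tests is at least
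\[
\epsilon^2\Big(c_1M\sum_{t\text{ large}}|B_t|-c_2J'\Big)\ge\epsilon^2J'-O(\Lambda\epsilon^2)|\mathcal X|.
\]
Since $T\ge K$, at most $W$ anchors have no tame test.
Therefore
\[
\sum_{t\text{ tame}}G^*_{\tau(t)}=\sum_\tau K_\tau G^*_\tau+O(\epsilon^2W).
\]
By Lemma~\ref{lem:exceptional}, the loss $O(\Lambda\epsilon^2)\E|\mathcal X|+O(\epsilon^2)\E W$ is at most $\Phi_{\mathcal X}+\frac12\Psi+\frac12\epsilon^{1/2}\E W$.
Let $J''$ count all tests that are not good.
Lemmas~\ref{lem:charges} and~\ref{lem:local} now give
\[
\mathcal C\ge\Gamma+\epsilon^3\zeta^{-1/2}\,\E J''-(4\ln2)\,\epsilon^3\,\E\sum_{t\text{ good}}\tri(t)-O(\eta\epsilon^3K).
\]
A good test that is not sound has a plain predecessor that is not good.
There are at most $MJ''$ such good tests, and each has $\tri(t)=O(1)$.
So $\sum_{t\text{ good}}\tri(t)\le\Delta+O(J'')$.
This proves the first part of the theorem.

In a simple strategy, all tests are quiet.
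The cost bound of the second part thus follows directly from Lemmas~\ref{lem:charges} and~\ref{lem:local}.
Finally, a test with the prescribed composition has an infected rider with probability between $w_\tau-O(\epsilon^2)$ and $w_\tau$.
It is positive with probability $p_0$ plus $q_0$ times this probability.
We can therefore take $\bar p=p_0+(1+\eta)m\epsilon$.
\qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We use the following consequence of \cite[Theorems~7.3 and~7.4]{BCLV}, the second of which is proved in \cite{BCV}.
To obtain this form, accept a point if its stabilizer passes every challenge of positive probability in the subgroup test.

\begin{theorem}[\cite{BCLV,BCV}]\label{thm:bclv}
From a Turing machine $\mathcal M$ one can compute an integer $k$, a finite set of words in $k$ symbols and their inverses, a family of subsets of this set, and a rational $\lambda_0\in(0,1]$ with the following property.
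In a nonempty finite set with $k$ permutations, call a point \emph{accepted} if the set of these words that fix it belongs to the family.
If $\mathcal M$ halts, there is such a set in which every point is accepted.
Otherwise, in every such set, at least a fraction $\lambda_0$ of the points are not accepted.
\end{theorem}

\subsection{Two permutations and one language}

Consider a finite set with two permutations $\alpha,\beta$ and some marked points.
Let the $k$ symbols act as $\alpha^j\beta\alpha^{-j}$, $0\le j<k$.
A point $x$ \emph{passes} if the following two conditions hold.
\begin{itemize}
\item One of $x,x\alpha,\dots,x\alpha^{k-1}$ is marked.
\item If $x$ is marked, then it is accepted, and applying the given words to $x$ symbol by symbol visits only marked points.
\end{itemize}

If $\mathcal M$ halts, take $k$ layers, each a copy of the set from Theorem~\ref{thm:bclv}.
Let $\alpha$ rotate the layers, let $\beta$ act on layer $j$ as the $j$-th permutation, and mark layer $0$.
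Then every point passes.

Suppose $\mathcal M$ does not halt.
Restrict the $k$ permutations to partial injections of the marked set, and extend them to permutations of that set.
Marked points that pass remain accepted.
So the number of failing points is at least $\lambda_0$ times the number of marked points.
The number of passing points is at most $k$ times the number of marked points.
Hence at least a fraction $\lambda_1=\lambda_0/(k+1)$ of all points fail.

Write $(g_1,\dots,g_4)=(\alpha,\beta,\alpha^{-1},\beta^{-1})$.
Enumerate all words by letting $w_0$ be empty and $w_{4i+j}=w_ig_j$ for $1\le j\le4$.
The \emph{view} of $x$ of length $\mu$ is the string whose $i$-th letter, $0\le i<\mu$, records whether $xw_i$ is marked and whether $xw_i=x$.

Compute a length $\mu=\mu(\mathcal M)$ for which the view determines whether $x$ passes.
Choose it so that the exponent of $2$ in $\mu$ is the index of $\mathcal M$.
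The passing views of all machines then form a single decidable language.
Fix once and for all a one-tape machine that decides it.
Compute $\nu>\mu$ exceeding the running time of this decider on all inputs of length $\mu$.

\subsection{Fixed local rules}

Given a marked set $\Omega$ in which every point passes, we build an \emph{intended structure} on $\Omega\times\{0,\dots,\nu\}^2$.
The square over $x$ is labelled with the computation tableau \cite{Cook} of the decider on the view of $x$.
Its \emph{input cells} are $(x,i,0)$ for $i<\mu$.
The cells $(x,i,j)$ with $j\le i<\mu$ are \emph{shaded}.

There are six permutations.
The maps $\alpha,\beta$ act on $\Omega$, and $\mathsf a,\mathsf b$ move one step right and up.
On input cells, put
\[
(x,4i,0)\mathsf h=(x,i,0),\qquad(x,i,0)\mathsf s=(xw_i,i,0).
\]
The partially defined maps are injective, and we extend them to permutations arbitrarily.

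The labels also record the sides of the square, the first and last input cells, and whether a column starts with an input cell.
On input cells, they record the position modulo $4$ and the mark of $x$.
The intended structure obeys the following rules.
\begin{enumerate}
\item The maps $\mathsf a,\mathsf b$ and the labels locally look like a rectangular tableau.
Its bottom row is a nonempty input followed by blanks.
The head never leaves the rectangle, never rejects, and occurs in the top row only in the accepting state.
The auxiliary labels are consistent between neighbouring cells.
\item Input cells are shaded, and cells of the top row are not.
If $y$ is shaded and the column of $y\mathsf a$ starts with an input cell, then $y\mathsf{ab}$ is shaded.
\item Each $g_j$ maps input cells to input cells, preserves being first and being last, and commutes with $\mathsf a$ within the input.
\item The maps $\mathsf h$ and $\mathsf s$ fix first input cells.
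Suppose $y$ is an input cell in a position divisible by $4$, and $y\mathsf a^j$ lies in the same input, where $1\le j\le4$.
Then $y\mathsf a^j\mathsf s=y\mathsf{hs}g_j\mathsf h^{-1}\mathsf a^j$.
If $j=4$, then also $y\mathsf a^4\mathsf h=y\mathsf{ha}$.
\item The letter in an input cell $y$ records the mark at $y\mathsf s$ and whether $y\mathsf s=y$.
\end{enumerate}
The permutation symbols, the labels, and the radius of these rules do not depend on $\mathcal M$.
This defines $S$, $\Sigma$, and $L$.

\subsection{The score}

Give each point the sum of the following amounts that apply to it:
\begin{itemize}
\item $2\mu+1$ if it is an input cell;
\item $-2$ if it is shaded;
\item $1-\mu^2$ if it is a last input cell;
\item $-\Pi$ if it violates a rule, where $\Pi$ is chosen below.
\end{itemize}
Each intended square has total score $1$.
If $\mathcal M$ halts, the mean score $(\nu+1)^{-2}$ is thus attained.

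Suppose $\mathcal M$ does not halt, and consider any structure with $V$ violating points.
Call a point \emph{safe} if no violating point is within distance $10\nu$.
At most $C'V$ points are within distance $20\nu$ of a violation, with $C'$ computable.

Let $\Omega'$ be the set of first cells of inputs of length exactly $\mu$.
Restrict $\alpha,\beta$ to partial injections of $\Omega'$ and extend them to permutations.
For a safe $y\in\Omega'$, rules 3 and 4 give by induction that $yw_i\in\Omega'$ and $y\mathsf a^i\mathsf s=yw_i\mathsf a^i$ for $i<\mu$.
By rule 5, the input starting at $y$ is the view of $y$.
By rule 1, the decider accepts it, so $y$ passes.
It follows that $\lambda_1|\Omega'|\le C'V$.

Next consider a safe input cell $y$ that is the $i$-th from the end of its input, allowing $i=\infty$.
By rule 2, it starts a diagonal $y,y\mathsf{ab},\dots$ of $\min\{i,\mu+1\}$ shaded cells.
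These diagonals are disjoint, since $\mathsf{ab}$ is injective and only their first cells lie in a bottom row.
If $i>\mu$, the amounts for $y$ and its diagonal have a negative sum.

Now take an input away from all violations, and let $\mu'$ be the minimum of its length and $\mu+1$.
Its last $\mu'$ cells and their diagonals contribute
\[
1-\mu^2+\sum_{i=1}^{\mu'}(2\mu+1-2i)=1-(\mu-\mu')^2.
\]
This is positive only if the length is $\mu$.
The total score is therefore at most
\[
|\Omega'|+(2\mu+1)C'V-\Pi V,
\]
which is nonpositive for $\Pi=C'(1/\lambda_1+2\mu+1)$.
Scaling the score into $[-1,1]$ completes the proof.
\qed

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

Points of a structure will be represented by positive tests.
An edge will be represented by a bundle of $r$ further tests, about half of which survive by being positive.
A third kind of test closes many triangles exactly when a prescribed pattern is present.

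\subsection{The populations}

A \emph{colour} consists of a label, a subset of $S$ whose members it is said to \emph{list}, and a number in $\{1,\dots,(2|S|+1)^{2L}\}$.
Every structure has a \emph{proper colouring}, obtained greedily.
In it, the colour of a point carries its label and lists the symbols that fix it, and distinct points within distance $2L$ have distinct numbers.

An \emph{edge type} is a triple $e=(u,g,v)$, where $u\ne v$ are colours that do not list $g\in S$.
A \emph{cell type} is a map $F$ from words of length at most $L$ to colours that satisfies the following for all $|w|<L$ and $g\in S$.
If $F(w)$ lists $g$, then $F(wg)=F(wg^{-1})=F(w)$.
Otherwise, $(F(w),g,F(wg))$ and $(F(wg^{-1}),g,F(w))$ are edge types.
These edge types form the set $E(F)$.

A cell type determines a pattern, in which two words coincide when they have the same colour.
It therefore has a score.
In a properly coloured structure, each point $x$ has a cell type, which maps $w$ to the colour of $xw$ and determines the pattern of $x$.

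Let $Q$ be an upper bound on $2|S|$ and on the numbers of colours, edge types, and cell types.
It depends only on $S,\Sigma,L$.
Put $\vartheta=\lambda/10$.
Choose a positive multiple $r$ of $5$, and then the reciprocal $\xi$ of an integer, such that
\begin{equation}\label{eq:r}
rQ^3\big(\xi+\exp(-r/50)\big)\le\vartheta.
\end{equation}

The menu has rider types $(u,g,\pm)$, $(u,F)$, and $(e,F)$, and three filler types.
It has the following pool types.
\begin{itemize}
\item A \emph{node pool} of colour $u$ has $r$ untested riders of each type $(u,g,\pm)$, and one untested rider of each type $(u,F)$.
\item A \emph{link pool} of type $e=(u,g,v)$ has one once-tested rider of each of the types $(u,g,+)$ and $(v,g,-)$. It also has one untested rider of each type $(e,F)$.
\item A \emph{cell pool} of type $F$ has one once-tested rider of type $(u,F)$ for each colour $u$ in the range of $F$. It also has $2r/5$ once-tested riders of type $(e,F)$ for each $e\in E(F)$.
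\item A \emph{final pool} for rider type $s$ has $m$ once-tested riders of type $s$.
\end{itemize}
Pools of the first three classes are padded to a common weight $2m$ with untested fillers.
Each of the three classes has its own filler type.
The number of types is bounded by a constant $I_0$, since $r$ and $m$ affect only multiplicities.

A \emph{profile} assigns numbers $\beta_u,\beta_e,\beta_F\in[0,1]\cap\xi\mathbb Z$ to colours, edge types, and cell types.
With $n$ now denoting a scale parameter, put
\[
K_u=2\beta_un,\qquad K_e=r\beta_en,\qquad K_F=\beta_Fn.
\]
This determines the numbers $N_s$ of riders.
Let $N'_s$ be the number of places for once-tested riders of type $s$ in all link and cell pools.
The profile is \emph{admissible} if $N'_s\le N_s/2$ for all $s$, and
\[
\sum_u\beta_u\le1+\vartheta,\qquad\sum_F\beta_F\ge1-\vartheta,\qquad\sum_F\beta_F\operatorname{score}(F)\ge\lambda-\vartheta.
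\]

Apply Theorem~\ref{thm:expansion} with a value $\eta\le\vartheta/4$ to be fixed at the end.
Provide $K_s=(\bar pN_s-N'_s)/m$ final pools for rider type $s$.
Then $K\le C''n$, where $C''$ is computable and independent of $\eta$.
All counts are rational multiples of $n$.
Thus each admissible profile defines a population, after omitting empty types, and a rate $R=K/N$.
These form our list.

Two regular tests of the same class share no rider.
The predecessors of a sound test other than a cell test all belong to one class, so such a test has $\tri(t)=0$.

Now let $t$ be a sound cell test of type $F$.
It has one node predecessor $x_u$ for each colour $u$ of $F$, and $2r/5$ link predecessors for each $e\in E(F)$.
A link predecessor of type $(u,g,v)$ can share one rider with $x_u$, one with $x_v$, and none with the other predecessors.
Hence $\tri(t)\le\frac45r|E(F)|$.
Call $t$ \emph{full} if equality holds, and put
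\[
\Delta_{\max}=\sum_F\tfrac45r|E(F)|K_F,\qquad K_{\mathrm c}=\sum_FK_F.
\]
For every strategy, $\Delta_{\max}-\Delta$ is at least $K_{\mathrm c}$ minus the number of full tests.

\subsection{The case of nonpositive scores}

Suppose every structure has mean score at most $0$.
We show that each admissible profile has
\begin{equation}\label{eq:no}
\Delta^*\le\Delta_{\max}-2\vartheta n.
\end{equation}
Run any strategy, and let $\Omega$ be the set of its positive regular node tests.
By the third property of regularity,
\[
\E|\Omega|\le(1+2\eta)(1+\vartheta)n\le(1+2\vartheta)n.
\]

Call $x\in\Omega$ \emph{overfull} if, for some type $(u,g,\pm)$, at least $4r/5$ of its $r$ riders of this type lie in positive regular link tests.
Each regular test is positive with conditional probability at most $3/5$.
By the Azuma--Hoeffding inequality, a node is overfull with conditional probability at most $Q\exp(-2r/25)$.
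It is a predecessor of at most $Q$ regular cell tests.
By \eqref{eq:r}, the expected number of full tests with an overfull predecessor is at most $\vartheta n$.
Let $\mathcal H$ be the set of the other full tests.

We now make $\Omega$ into a structure, with labels given by the colours.
Put $xg=x$ if the colour of $x$ lists $g$.
Put $xg=y$ if neither node is overfull and at least $2r/5$ positive regular link tests with symbol $g$ took their $+$ rider from $x$ and their $-$ rider from $y$.
Since overfull nodes are excluded, these rules define partial injections.
Extend them to permutations.

Consider a test in $\mathcal H$ of type $F$, with node predecessors $x_u$.
Its \emph{root} is $x=x_{F(\emptyset)}$.
Fullness gives $x_ug=x_v$ for all $(u,g,v)\in E(F)$.
By induction, $xw=x_{F(w)}$ for all $|w|\le L$.
So the root has the pattern of $F$, and it determines $F$.
It has only one rider of type $(F(\emptyset),F)$, so distinct tests in $\mathcal H$ have distinct roots.

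Scores lie in $[-1,1]$, and the total score of $\Omega$ is nonpositive.
Hence
\[
0\ge(\lambda-\vartheta)n-(K_{\mathrm c}-|\mathcal H|)-(|\Omega|-|\mathcal H|).
\]
Taking expectations and using $K_{\mathrm c}\ge(1-\vartheta)n$ gives $2\,\E[K_{\mathrm c}-|\mathcal H|]\ge(\lambda-4\vartheta)n=6\vartheta n$.
The expected number of full tests is thus at most $K_{\mathrm c}-2\vartheta n$, which proves \eqref{eq:no}.

\subsection{The case of a high score}

Suppose some structure has mean score at least $\lambda$, and colour it properly.
Let $\alpha_u$, $\alpha_e$, and $\alpha_F$ be the numbers, per point, of points of colour $u$, of edges $x\to xg$ of type $e$, and of points of cell type $F$.
Round $\alpha_u$ up, and $\alpha_e$ and $\alpha_F$ down, to multiples of $\xi$.

We check that the resulting profile is admissible.
Points of the same cell type have disjoint balls of radius $L$.
So $\beta_F\le\beta_u$ for each colour $u$ of $F$, and $\beta_F\le\beta_e$ for $e\in E(F)$.
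Each point has one outgoing and one incoming $g$-edge, so $\sum_v\beta_{(u,g,v)}$ and $\sum_v\beta_{(v,g,u)}$ are at most $\beta_u$.
These inequalities give $N'_s\le N_s/2$.
The other conditions follow from $Q\xi\le\vartheta$.

Let $n\to\infty$ along suitable multiples.
Take disjoint copies of the structure with $n$ points in total, and test in four stages.
\begin{enumerate}
\item Test all node pools. Assign to each point its own positive node test of the same colour.
\item For each $e=(u,g,v)$, select $\beta_en$ edges of that type. For each selected edge, test $r$ link pools, using the riders $(u,g,+)$ of its tail and $(v,g,-)$ of its head.
\item Call a point of cell type $F$ \emph{ready} if each edge of its ball that corresponds to a member of $E(F)$ was selected and has at least $2r/5$ positive link tests. Form full cell tests at up to $K_F$ ready points. Fill the remaining cell pools with any uncleared once-tested riders of the required types.
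\item For each $s$, list the remaining uncleared once-tested riders of type $s$ in the order of their first tests. Deal them cyclically into the $K_s$ final pools, for at most $m$ rounds.
\end{enumerate}
If a stage lacks the tests or riders that it needs, test all remaining anchors alone.

This strategy is simple.
The full tests of stage 3 do not compete for riders, because the balls of points of the same cell type are disjoint.
No link or cell pool has two riders from the same earlier test.
The same holds for final pools once $K_s\ge2m$, which is true for large $n$ unless $N_s=0$.

By the second part of Theorem~\ref{thm:expansion} and the Azuma--Hoeffding inequality, the following holds with probability $1-o(1)$ in each stage.
The number of riders of type $s$ with a positive first test lies between $(\bar p-C\eta\epsilon)N_s-o(n)$ and $\bar pN_s+o(n)$.
In particular, it is at least $N_s/2$.
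Then no stage fails, and all tests of the first three stages are sound.
Moreover, $o(n)$ riders are unfinished, and at most $C\eta\epsilon\sum_sN_s+o(n)$ final pools are not regular.
Therefore
\[
\E U=o(n),\qquad\E J\le2mC\eta\epsilon K+o(n).
\]

For each edge type, at most $\xi n$ edges are not selected.
A selected edge has fewer than $2r/5$ positive link tests with probability at most $\exp(-r/50)$.
So for each $F$, the expected number of points that are not ready is at most $Q(\xi+\exp(-r/50))n$.
A cell test that is not full loses at most $rQ$ triangles.
By \eqref{eq:r},
\begin{equation}\label{eq:yes}
\E\Delta\ge\Delta_{\max}-\vartheta n-o(n).
\end{equation}

\subsection{Separating the two cases}

Choose $\eta\le\vartheta/4$ such that $(C+2mC^2)\eta C''\le\vartheta$.
For each admissible profile, put
\[
\Theta_0=\frac1N\Big(\Gamma-(4\ln2)\,\epsilon^3\big(\Delta_{\max}-\tfrac32\vartheta n\big)\Big),\qquad\varepsilon_0=(2\ln2-1)\frac{\vartheta\epsilon^3n}{N}>0.
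\]
Both numbers are computable and do not depend on $n$.

In the case of nonpositive scores, \eqref{eq:no} and the first part of Theorem~\ref{thm:expansion} give $\DGT(R)\ge\Theta_0+\varepsilon_0$ for every admissible profile.
In the case of a high score, \eqref{eq:yes} and the second part give $\DGT(R)\le\Theta_0-\varepsilon_0$ for the profile constructed above.
Let $\Theta$ be a rational within $\varepsilon_0/2$ of $\Theta_0$.
Let $\varepsilon$ be a positive rational that is at most $\varepsilon_0/2$ for every entry.
\qed

\section{Proof of Proposition~\ref{prop:na}}\label{app:na}

Let $b$ be the largest false positive cost and $q$ the largest value of $1-p^{(i)}$.
Given a non-adaptive design and an integer $M$, delete all pools with more than $M$ members.
Then remove from every pool the individuals that lie in more than $M^2$ pools; there are at most $RN/M$ of them.
The cost per individual rises by at most $bR(\sup_{j>M}jq^j+1/M)$.
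This tends to zero at a computable rate, so it suffices to compute the limit for designs with these bounds.

The \emph{shape} of a pool is its number of members from each subpopulation.
The \emph{class} of an individual is its subpopulation together with the multiset of shapes of its pools.
By Harris' inequality,
\[
\Pr[n\text{ is healthy and never cleared}]\ge(1-p_n)\prod_{B\ni n}\Big(1-\prod_{n'\in B\setminus\{n\}}(1-p_{n'})\Big),
\]
where $B$ ranges over the pools.
Equality holds if the pools containing $n$ are otherwise disjoint.

The right-hand side depends only on the class of $n$.
The frequencies of the finitely many shapes and classes obey linear constraints: the budget, the subpopulation shares, and the double counting of incidences for each shape and subpopulation.
Minimizing the resulting lower bound on the cost is a linear program with rational data.

Conversely, take a rational optimal solution and scale it up.
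For each shape and subpopulation, match the places in pools to the incidences of individuals uniformly at random.
Degrees are bounded, so the incidence multigraph has a bounded expected number of cycles of length at most four.
Equality therefore holds for all but a bounded expected number of individuals, and the value of the linear program is attained in the limit.
\qed

\end{document}
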